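# A short convergence proof for the proximal ADMM with partially parallel splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Sun proved that a partially parallel proximal ADMM for $m$-block convex programming converges for dual step sizes $\gamma\in(0,\frac{1+\sqrt5}{2})$ when its proximal parameter $\tau$ exceeds $\frac{4+\max\{1-\gamma,\gamma^2-\gamma\}}{5}(m-1)$. This range allows indefinite proximal terms. We give a short proof, assuming that a KKT point exists, that the constraint matrices of the parallel blocks have full column rank, and that the first subproblem is uniquely solvable. After two standard convexity inequalities, the descent estimate is an identity, obtained by completing a square and applying the parallelogram law. It needs no splitting of the indefinite matrix, no tuning constant and no case distinction. We also recover the ergodic $\mathcal O(1/t)$ bound with its original constant. For $0<\gamma\le\sqrt2$, changing one weight in the proof gives convergence for $\tau>\frac{2+\gamma}{4}(m-1)$, and this bound cannot be lowered.

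**Keywords** Alternating direction method of multipliers · Indefinite proximal term · Multi-block convex programming · Global convergence

**Mathematics Subject Classification** 90C25 · 90C30

## 1 Introduction

We study the separable convex program

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}
$$

where $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$.

For $m=2$, a standard method for (1.1) is the alternating direction method of multipliers (ADMM) [6]. Its classical analysis allows any dual step size $\gamma\in(0,\frac{1+\sqrt5}2)$ [5]. The direct extension to three blocks can diverge [2]. Convergence can be restored by adding proximal terms and updating in parallel either all blocks, as in Deng et al. [4], or all blocks but the first, as in Wang and Song [15]. Large proximal terms shorten the steps, so one wants them small. Sun and Sun [14] lowered the requirement $\tau>m-1$ on the proximal parameter in [15] to

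$$
\tau>\frac{4+\omega}{5}(m-1),\qquad \omega:=\max\{1-\gamma,\gamma^2-\gamma\},\qquad 0<\gamma<\frac{1+\sqrt5}2,\tag{1.2}
$$

for the scheme recalled below as Algorithm 1. They proved global convergence and an ergodic $\mathcal O(1/t)$ rate.

Their result extends the bound $4/5$ of He, Ma and Yuan [8] for $m=2$ and $\gamma=1$. For $\gamma=1$, the optimal factor $3/4$ was later obtained for two blocks [9] and three blocks [11], and Li and Yan [13] proved its counterpart for primal-dual methods. For the proximal augmented Lagrangian method the optimal factor is $(2+\gamma)/4$ [10]. Li, Sun and Toh [12] allow indefinite terms that are offset by the majorization of a smooth part of the objective. Two-block methods with indefinite terms and $\gamma\neq1$ are also studied in [3, 16]. We have not examined the full texts of these two papers, and we claim no priority for the parameter ranges obtained below.

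The proof in [14] passes through seven lemmas and a prediction-correction reformulation. It bounds one cross term separately for $\gamma\le1$ and $\gamma>1$. It bounds another by writing the indefinite matrix as a difference of definite matrices, using a constant that is optimized afterwards. Both devices recur in related work: see the three cases for $\gamma$ in [7] and the splitting in [13, Lemma 3.3].

Our purpose is to show that the convergence theorem needs neither device. We start from two inequalities that go back to the classical analysis [5] and also underlie [14]; both are proved below. We then write their sum exactly as a telescoping term plus three squares, so that no cross term has to be estimated. The condition on $\tau$ is read off from the matrices of these squares. Building a Lyapunov function from weighted convexity inequalities is a familiar technique (see, e.g., [1]), and our last step is the usual Fejér argument. The contribution is the identity that connects the two.

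Section 2 contains the assumptions and two elementary facts. Section 3 proves the two theorems of [14]. Section 4, which those proofs do not use, obtains the sharp bound on $\tau$ for $\gamma\le\sqrt2$. Section 5 concludes.

## 2 Preliminaries

As in [14], write

$$
y=[x_2;\dots;x_m],\quad x=[x_1;y],\quad v=[y;\lambda],\quad u=[x;\lambda],\quad \mathcal B=[A_2,\dots,A_m],\quad\mathcal A=[A_1,\mathcal B],
$$

and let $\theta(x)=\sum_i\theta_i(x_i)$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and put $g(y)=\sum_{i\ge2}f_i(x_i)$. For any symmetric matrix $S$, definite or not, $\|z\|_S^2$ means $z^\top Sz$.

The set $\mathcal U^*$ of KKT points consists of all $u^*$ with

$$
A_1^\top\lambda^*\in\partial f_1(x_1^*),\qquad \mathcal B^\top\lambda^*\in\partial g(y^*),\qquad \mathcal Ax^*=b.\tag{2.1}
$$

This is the solution set of the variational inequality in [14]. For $u^*\in\mathcal U^*$, the subgradient inequality gives

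$$
\operatorname{gap}(x):=\theta(x)-\theta(x^*)-\langle\lambda^*,\mathcal Ax-b\rangle\ge0\qquad(x\in\mathcal X).
$$

**Assumption 2.1** The set $\mathcal U^*$ is nonempty.

**Assumption 2.2** The matrices $A_2,\dots,A_m$ have full column rank.

**Assumption 2.3** The $x_1$-subproblem in (3.1) below has exactly one solution for every value of $v^k$.

*Remark 2.1* Assumptions 2.1 and 2.2 are in force in [14], where the first is drawn from a constraint qualification. Assumption 2.3 says that the iteration is well defined. It holds if $A_1$ has full column rank, a property that is not listed in [14] but is used there to derive equation (3.25). Some such condition is necessary: a free coordinate of $x_1$ that occurs in neither the objective nor the constraint could be chosen to oscillate.

The first fact we need is a form of the parallelogram law.

**Proposition 2.1** *Let $U,Y$ be symmetric matrices and $W=U+4Y$. For all vectors $p,q$,*

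$$
\|p\|_U^2+2\langle p,Y(p-q)\rangle=\tfrac14\Big(\|p+q\|_U^2+\|p-q\|_W^2+\|p\|_{U+W}^2-\|q\|_{U+W}^2\Big).\tag{2.2}
$$

*Proof* Both sides equal $\frac12\|p\|^2_{U+W}+\frac12\langle p,(U-W)q\rangle$. □

The second is the well-known continuity of a unique minimizer.

**Proposition 2.2** *Let $\phi$ be closed, proper and convex on $\mathbb R^n$, and let $s_j\to s$. If $z_j$ minimizes $\phi-\langle s_j,\cdot\rangle$ and $z$ is the only minimizer of $\phi-\langle s,\cdot\rangle$, then $z_j\to z$.*

*Proof* Suppose that $\|z_j-z\|\ge\varepsilon>0$ along a subsequence. Let $w_j$ be the point of the segment $[z,z_j]$ at distance $\varepsilon$ from $z$. By convexity, $\phi(w_j)-\langle s_j,w_j\rangle\le\phi(z)-\langle s_j,z\rangle$. Since $\phi$ is closed, a cluster point of $\{w_j\}$ is a second minimizer of $\phi-\langle s,\cdot\rangle$, a contradiction. □

## 3 The algorithm and its convergence

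Let $\mathcal L_\beta(x;\lambda)=\theta(x)-\langle\lambda,\mathcal Ax-b\rangle+\frac\beta2\|\mathcal Ax-b\|^2$. Without its stopping test, the method of [14] is the following.

**Algorithm 1.** Choose $\beta,\gamma,\tau>0$, matrices $\bar G_i\succeq0$ and a starting point $u^0$. Put $G_i=\bar G_i-(1-\tau)\beta A_i^\top A_i$ for $i=2,\dots,m$. For $k=0,1,\dots$ compute

$$
\begin{cases}
x_1^{k+1}=\underset{x_1\in\mathcal X_1}{\operatorname{argmin}}\ \mathcal L_\beta(x_1,y^k;\lambda^k),\\[1mm]
x_i^{k+1}=\underset{x_i\in\mathcal X_i}{\operatorname{argmin}}\ \big\{\mathcal L_\beta(x_1^{k+1},x_2^k,\dots,x_i,\dots,x_m^k;\lambda^k)+\frac12\|x_i-x_i^k\|_{G_i}^2\big\},\quad i=2,\dots,m,\\[1mm]
\lambda^{k+1}=\lambda^k-\gamma\beta(\mathcal Ax^{k+1}-b).
\end{cases}\tag{3.1}
$$

Define

$$
\Delta=\beta\operatorname{Diag}\{A_2^\top A_2,\dots,A_m^\top A_m\},\qquad P=\operatorname{Diag}\{\bar G_2,\dots,\bar G_m\}+\tau\Delta,\qquad G_0=P-\beta\mathcal B^\top\mathcal B.
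$$

By Assumption 2.2, $\Delta$ and $P$ are positive definite. The matrix $G_0$ may be indefinite. Since $\|\mathcal By\|^2\le(m-1)\sum_{i\ge2}\|A_ix_i\|^2$, we have

$$
P-s\beta\mathcal B^\top\mathcal B\succeq\big(\tau-s(m-1)\big)\Delta\qquad(s\ge0).\tag{3.2}
$$

**Theorem 3.1** *Suppose that Assumptions 2.1–2.3 hold, that $0<\gamma<\frac{1+\sqrt5}2$, and that*

$$
\tau>\frac{4+\rho}5(m-1),\qquad\text{where }\rho:=\frac{(1-\gamma)^2}{2-\gamma}.\tag{3.3}
$$

*Then the sequence $\{u^k\}$ of Algorithm 1 converges to a point of $\mathcal U^*$. In particular, this is true under (1.2).*

The rate in [14] is stated with the constants

$$
\alpha=\max\Big\{1-\gamma,\,1-\frac1\gamma\Big\},\qquad \kappa=\min\Big\{1,\frac{1+\gamma-\gamma^2}\gamma\Big\}.
$$

**Theorem 3.2** *Suppose that Assumptions 2.1 and 2.2 hold, that $0<\gamma<\frac{1+\sqrt5}2$, and that $c_0>0$ satisfies*

$$
\tau>\max\{m-1-c_0,\ 4c_0+(m-1)\omega\}.\tag{3.4}
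$$

*Let $\{u^k\}$ satisfy (3.1), let $u^*\in\mathcal U^*$, and put $\hat x_t=\frac1t\sum_{k=1}^tx^{k+1}$ for $t\ge1$. Then $\hat x_t\in\mathcal X$ and*

$$
\operatorname{gap}(\hat x_t)+\frac{\beta\kappa}2\|\mathcal A\hat x_t-b\|^2\le\frac Dt,\tag{3.5}
$$

*where*

$$
2D=\|y^1-y^*\|_P^2+\frac1{\gamma\beta}\|\lambda^1-\lambda^*\|^2+\beta\alpha\|\mathcal Ax^1-b\|^2+\|y^1-y^0\|^2_{G_0+2c_0\Delta}.
$$

*Remark 3.1* These statements contain Theorems 3.1 and 3.2 of [14], and $D$ is the constant given there. Indeed, $(\alpha,\omega,\kappa)$ equals $(1-\gamma,1-\gamma,1)$ for $\gamma\le1$ and $(1-\frac1\gamma,\gamma^2-\gamma,\frac1\gamma+1-\gamma)$ for $\gamma\ge1$. Hence, for $0<\gamma<\frac{1+\sqrt5}2$,

$$
\alpha\omega=(1-\gamma)^2,\qquad\alpha+\kappa=2-\gamma,\qquad\alpha,\omega\ge0,\quad\kappa>0.\tag{3.6}
$$

It follows that $\rho\le\omega$, so (1.2) implies (3.3). Also, (1.2) holds exactly when (3.4) holds for some $c_0>0$. In one direction take $c_0=(m-1)(1-\omega)/5$; in the other, add four times the first bound in (3.4) to the second.

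In all proofs we take $\beta=1$. This loses nothing: replacing $(A_i,b,\lambda,\beta)$ by $(\sqrt\beta A_i,\sqrt\beta\,b,\lambda/\sqrt\beta,1)$ leaves the primal iterates, the matrices $\Delta,P,G_0$ and both sides of (3.5) unchanged. Fix $u^*\in\mathcal U^*$ and set

$$
\nu=2-\gamma,\qquad r_k=\mathcal Ax^k-b,\qquad d_k=y^k-y^{k-1},\qquad\Phi_k=\|y^k-y^*\|_P^2+\tfrac1\gamma\|\lambda^k-\lambda^*\|^2.
$$

The following lemma compares the new iterate first with $u^*$ and then with the previous iterate.

**Lemma 3.1** *For $k\ge1$,*

$$
\Phi_k-\Phi_{k+1}\ge2\operatorname{gap}(x^{k+1})+\|d_{k+1}\|_P^2+\nu\|r_{k+1}\|^2-2\langle r_{k+1},\mathcal Bd_{k+1}\rangle,\tag{3.7}
$$

$$
0\ge\langle r_{k+1}-(1-\gamma)r_k,\mathcal Bd_{k+1}\rangle+\langle d_{k+1},G_0(d_{k+1}-d_k)\rangle.\tag{3.8}
$$

*Proof* Put $\hat\lambda=\lambda^k-r_{k+1}+\mathcal Bd_{k+1}$. The optimality conditions of the subproblems in (3.1) are

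$$
A_1^\top\hat\lambda\in\partial f_1(x_1^{k+1}),\qquad\xi_{k+1}:=\mathcal B^\top\hat\lambda-Pd_{k+1}\in\partial g(y^{k+1}).\tag{3.9}
$$

Testing these subgradients at $x^*$ gives

$$
\operatorname{gap}(x^{k+1})\le\langle\hat\lambda-\lambda^*,r_{k+1}\rangle-\langle Pd_{k+1},y^{k+1}-y^*\rangle.
$$

Since $y^k=y^{k+1}-d_{k+1}$ and $\lambda^{k+1}=\lambda^k-\gamma r_{k+1}$, we also have

$$
\Phi_k-\Phi_{k+1}=\|d_{k+1}\|_P^2-2\langle Pd_{k+1},y^{k+1}-y^*\rangle+2\langle\lambda^k-\lambda^*,r_{k+1}\rangle-\gamma\|r_{k+1}\|^2.
$$

Substituting $\lambda^k=\hat\lambda+r_{k+1}-\mathcal Bd_{k+1}$ yields (3.7).

Next, $\xi_{k+1}=\mathcal B^\top(\lambda^k-r_{k+1})-G_0d_{k+1}$, and the same formula holds one step earlier. Therefore

$$
\xi_{k+1}-\xi_k=\mathcal B^\top\big((1-\gamma)r_k-r_{k+1}\big)-G_0(d_{k+1}-d_k),
$$

and (3.8) is the monotonicity inequality $\langle\xi_{k+1}-\xi_k,d_{k+1}\rangle\ge0$ for $\partial g$. □

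Adding twice (3.8) to (3.7) gives

$$
\begin{aligned}
\Phi_k-\Phi_{k+1}\ge{}&2\operatorname{gap}(x^{k+1})+\nu\|r_{k+1}\|^2-2(1-\gamma)\langle r_k,\mathcal Bd_{k+1}\rangle\\
&+\|d_{k+1}\|_P^2+2\langle d_{k+1},G_0(d_{k+1}-d_k)\rangle.
\end{aligned}\tag{3.10}
$$

*Proof of Theorem 3.1.* Let

$$
U=P-\rho\,\mathcal B^\top\mathcal B,\qquad W=U+4G_0=5P-(4+\rho)\mathcal B^\top\mathcal B.
$$

The bound on $\gamma$ gives $\rho<1$, so $\rho<(4+\rho)/5$. By (3.2) and (3.3), both $U$ and $W$ are positive definite. In (3.10), complete the square,

$$
-2(1-\gamma)\langle r_k,\mathcal Bd_{k+1}\rangle=\tfrac1\nu\|\nu r_k-(1-\gamma)\mathcal Bd_{k+1}\|^2-\nu\|r_k\|^2-\rho\|\mathcal Bd_{k+1}\|^2,
$$

and apply (2.2) with $Y=G_0$, $p=d_{k+1}$ and $q=d_k$. With

$$
V_k=\Phi_k+\nu\|r_k\|^2+\tfrac14\|d_k\|_{U+W}^2\ge0,
$$

inequality (3.10) becomes

$$
\begin{aligned}
V_k-V_{k+1}\ge{}&2\operatorname{gap}(x^{k+1})+\tfrac1\nu\|\nu r_k-(1-\gamma)\mathcal Bd_{k+1}\|^2\\
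&+\tfrac14\|d_{k+1}+d_k\|_U^2+\tfrac14\|d_{k+1}-d_k\|_W^2.
\end{aligned}\tag{3.11}
$$

Thus $V_k$ is nonincreasing for every choice of $u^*\in\mathcal U^*$, the sequence $\{v^k\}$ is bounded, and the three squares tend to zero. The last two give $d_k\to0$, and the first then gives $r_k\to0$.

Write (3.1) as $u^{k+1}=T(v^k)$. Each subproblem minimizes a fixed closed convex function minus a linear function whose slope depends continuously on the data. Its solution is unique, by Assumption 2.3 or because $P\succ0$. By Proposition 2.2, $T$ is continuous.

Choose a subsequence $v^{k_j}\to\bar v$ and put $\bar u=T(\bar v)$. Since $v^{k+1}-v^k=[d_{k+1};-\gamma r_{k+1}]\to0$, the $v$-component of $\bar u$ is $\bar v$. The step from $\bar v$ therefore has $d=0$ and $r=0$, and its optimality conditions (3.9) reduce to (2.1). Hence $\bar u\in\mathcal U^*$.

Now take $u^*=\bar u$. Then $V_{k_j}\to0$, so $V_k\to0$ by monotonicity. Consequently $v^k\to\bar v$ and $u^{k+1}=T(v^k)\to\bar u$. □

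*Remark 3.2* Inequality (3.11) explains the constants. Of the last two squares, constant increments ($d_{k+1}=d_k$) see only $U$, and alternating increments ($d_{k+1}=-d_k$) see only $W$. The numbers $4$ and $5$ in (1.2) are the coefficients in $W$, and the golden ratio is the value of $\gamma$ at which $\rho=1$.

Summing (3.11) already gives $\operatorname{gap}(\hat x_t)\le V_1/(2t)$. The quantities $\alpha,\kappa,c_0$ are needed only to reproduce the particular bound of [14].

*Proof of Theorem 3.2.* This time let $U=4c_0\Delta$ and $W=U+4G_0$. By (3.2) and (3.4), $P-\omega\mathcal B^\top\mathcal B\succeq U\succeq0$ and $W\succeq0$. By (3.6),

$$
2(1-\gamma)\langle r_k,\mathcal Bd_{k+1}\rangle\le\alpha\|r_k\|^2+\omega\|\mathcal Bd_{k+1}\|^2.
$$

Insert these bounds in (3.10), apply (2.2), and drop the squares of $d_{k+1}\pm d_k$. For $\Psi_k=\Phi_k+\alpha\|r_k\|^2+\frac14\|d_k\|^2_{U+W}\ge0$ we obtain

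$$
\Psi_k-\Psi_{k+1}\ge2\operatorname{gap}(x^{k+1})+\kappa\|r_{k+1}\|^2.
$$

Since $\frac14(U+W)=G_0+2c_0\Delta$, we have $\Psi_1=2D$. Sum over $k=1,\dots,t$ and divide by $2t$. The conclusion follows from the convexity of $\mathcal X$, of $\operatorname{gap}$, and of $x\mapsto\|\mathcal Ax-b\|^2$. □

## 4 The sharp proximal parameter for $\gamma\le\sqrt2$

Inequality (3.8) can be added to (3.7) with any nonnegative weight. For $\gamma=1$, using it with a reduced weight is the idea behind the factor $3/4$ in [9]. Identity (2.2) handles other values of $\gamma$ in the same way. The example in part (ii) adapts the linear counterexamples of [9, 10].

**Theorem 4.1**

(i) *If Assumptions 2.1–2.3 hold, $0<\gamma\le\sqrt2$ and $\tau>\frac{2+\gamma}4(m-1)$, then $\{u^k\}$ converges to a point of $\mathcal U^*$.*

(ii) *If $\gamma>0$ and $0<\tau\le\frac{2+\gamma}4(m-1)$, then Algorithm 1 with $\bar G_i=0$ fails to converge for some problem satisfying Assumptions 2.1–2.3 and some starting point.*

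*Proof* (i) Put $\mu=\gamma/(2\nu)$, $a=1-\mu$, $c=\mu(1-\gamma)$, $e_k=\mathcal Bd_k$ and $h_k=\nu r_k-ae_k$. Add $2\mu$ times (3.8) to (3.7). The terms containing residuals are

$$
\begin{aligned}
&\nu\|r_{k+1}\|^2-2\langle ar_{k+1}+cr_k,e_{k+1}\rangle\\
&\quad=\tfrac1\nu\Big(\|h_{k+1}\|^2-\|h_k\|^2+\|h_k-ce_{k+1}\|^2-(a+c)^2\|e_{k+1}\|^2+2ac\langle e_{k+1},e_{k+1}-e_k\rangle\Big).
\end{aligned}
$$

Apply (2.2) with

$$
U=P-\tfrac{(a+c)^2}\nu\mathcal B^\top\mathcal B,\qquad Y=\mu G_0+\tfrac{ac}\nu\mathcal B^\top\mathcal B,\qquad W=P+4\mu G_0-\tfrac{(a-c)^2}\nu\mathcal B^\top\mathcal B.
$$

For $V_k=\Phi_k+\frac1\nu\|h_k\|^2+\frac14\|d_k\|^2_{U+W}$, this gives

$$
V_k-V_{k+1}\ge\tfrac1\nu\|h_k-ce_{k+1}\|^2+\tfrac14\|d_{k+1}+d_k\|_U^2+\tfrac14\|d_{k+1}-d_k\|_W^2.
$$

The matrix $S=P-\frac{2+\gamma}4\mathcal B^\top\mathcal B$ is positive definite by (3.2). From $a+c=1-\gamma^2/(2\nu)$ and $a-c=\nu/2$ we find

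$$
U=S+\frac{\gamma^2(2-\gamma^2)}{2\nu^3}\mathcal B^\top\mathcal B\succ0,\qquad W=\frac{2+\gamma}\nu S\succ0.
$$

The argument following (3.11) now applies unchanged.

(ii) Take $l=n_i=1$, $\theta_i=0$, $A_i=1$, $b=0$, $\mathcal X_1=\{0\}$ and $\mathcal X_i=\mathbb R$ for $i\ge2$. The three assumptions hold. With $z^k=\sum_{i\ge2}x_i^k$ and $\eta=(m-1)/\tau$, scheme (3.1) gives

$$
z^{k+1}=z^k+\eta(\lambda^k-z^k),\qquad\lambda^{k+1}=\lambda^k-\gamma z^{k+1}.
$$

This linear map has trace $2-(1+\gamma)\eta$ and determinant $1-\eta$. Its characteristic polynomial takes the value $4-(2+\gamma)\eta\le0$ at $-1$, so it has a real eigenvalue at most $-1$. Started from a corresponding eigenvector, $(z^k,\lambda^k)$ does not converge. □

## 5 Conclusion

The convergence theorem of Sun and Sun follows from two convexity inequalities, one completed square and the parallelogram law. The indefinite matrix $G_0$ needs no separate estimate, because it enters the descent inequality only through the positive definite matrix $U+4G_0$. The same identity recovers their ergodic bound and gives the sharp proximal parameter for $\gamma\le\sqrt2$. We have not determined the sharp parameter for $\gamma>\sqrt2$.
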